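# Multilevel Alignment of Correlated Erdős–Rényi Networks in Nearly Linear Time above Otter's Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multilevel network alignment rests on two expectations. An alignment of clusters should lead to the true alignment of nodes, and working from coarse to fine should avoid comparing all $n^2$ node pairs. We prove both for correlated Erdős–Rényi networks with known edge probability $q\le 1/2$ and known constant correlation $\rho>0$, provided that the common subgraph has average degree at least $(1+\varepsilon)\log n$. First, a sufficiently informative alignment of a *constant* number of clusters can be interpolated to the exact node correspondence in $m\cdot\mathrm{polylog}(n)$ time, where $m$ is the order of the number of edges. The clusters may be chosen by an adversary who sees both networks. Second, if $\rho^2$ exceeds Otter's constant $0.338\ldots$, such clusters can be computed from each network separately within the same time. This gives exact seedless alignment, with high probability, in nearly linear time. The earlier algorithms that reach Otter's threshold take at least quadratic time in $n$.

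## KEYWORDS

Network alignment; multilevel alignment; random graph matching; Otter's constant

## 1 INTRODUCTION

Network alignment asks for the hidden correspondence between the nodes of two related networks. Most methods score every cross-network pair of nodes, which costs $\Omega(n^2)$ time however sparse the input is. Zhang, Tong, Maciejewski and Eliassi-Rad [23] proposed a way around this cost. Their algorithm MOANA coarsens each network, aligns the coarse versions, and interpolates the result back to the nodes. Its analysis bounds the distance to the similarity matrix of FINAL [22]. It does not say when a coarse alignment leads to the *true* correspondence.

The standard setting for this question is the correlated Erdős–Rényi model [16]. With constant edge correlation $\rho$, exact recovery becomes possible when the average degree of the common subgraph passes $\log n$ [4, 19]. Mao, Wu, Xu and Yu [12] achieved it in polynomial time for $\rho^2>\alpha$, where $\alpha\approx0.338$ is Otter's constant. For sparse networks this is conjectured to be the limit of efficient algorithms (see [5, 9] for evidence). Algorithms with running time $n^{2+o(1)}$ are known for sparse networks, first for $\rho$ close to one [11] and recently above Otter's threshold [2, 3]. All of these compare all pairs of nodes.

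A multilevel algorithm for this model faces three obstacles. First (*coarsening*), the two networks must be clustered consistently before any correspondence is known. Second (*error propagation*), every level reuses the edges that produced the previous level, so its errors are not independent noise. Third (*efficiency*), even a perfect test for single node pairs leaves $n^2$ pairs to search.

We overcome all three. The following results hold for $q\le1/2$ and constant $\rho$, when the common subgraph has average degree at least $(1+\varepsilon)\log n$.

- **Interpolation.** We give an interpolation step that corrects the errors of its input (Lemma 3). It works simultaneously for all inputs of a given quality, so the reuse of edges does no harm.
- **From clusters to nodes.** For every $\rho>0$, an informative alignment of constantly many clusters yields exact recovery in nearly linear time (Theorem 1). For example, $O(\rho^{-2}\log^2(2/\rho))$ balanced clusters suffice if half of the nodes lie in corresponding clusters.
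- **Seedless alignment.** For $\rho^2>\alpha$, exact recovery takes nearly linear time without side information (Theorem 2). This covers the whole range of densities in the exact recovery theorem of [12].

The results are asymptotic. The exponent of the logarithm in the running time depends on the fixed parameters and is large.

## 2 PROBLEM DEFINITION

Table 1 lists the notation. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm. For a random vector $Z$ we write $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. "With high probability" (w.h.p.) means with probability $1-o(1)$, and $n$ is always sufficiently large. Networks are given as adjacency lists. Real arithmetic, rounding and random sampling have unit cost.

**Table 1: Symbols and Notations**

| Symbols | Definition |
|---|---|
| $\mathcal G_1,\mathcal G_2$ | the input networks on $[n]$ |
| $\mathbf A,\mathbf B$ | their adjacency matrices |
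| $\pi$ | the hidden correspondence |
| $q,\rho$ | the edge probability and the edge correlation |
| $\lambda,\ \sigma^2,\ m$ | $nq,\ q(1-q),\ n\lambda$ |
| $\bar{\mathbf A},\bar{\mathbf B}$ | $\mathbf A-q\mathbf 1\mathbf 1^T$, $\mathbf B-q\mathbf 1\mathbf 1^T$ |
| $\alpha$ | Otter's constant |
| $C_0,C_1,C_2$ | absolute constants |

### 2.1 Exact Network Alignment Problem

Fix an unknown permutation $\pi$. The pairs $(\mathbf A(u,v),\mathbf B(\pi(u),\pi(v)))$, $u<v$, are independent. Each consists of two Bernoulli($q$) variables with correlation $\rho$. Throughout, $\rho\in(0,1]$ and $\varepsilon>0$ are constants, and

$$q\le \tfrac12,\qquad nq\,\bigl(q+\rho(1-q)\bigr)\ge(1+\varepsilon)\log n. \tag{1}$$

In particular $\lambda\ge\log n$, and a pair is an edge of both networks with probability at least $\rho q$.

**PROBLEM 1.** *EXACT NETWORK ALIGNMENT.*

**Given:** *the networks $\mathcal G_1,\mathcal G_2$ and the parameters $q,\rho$.*

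**Output:** *the permutation $\pi$.*

Our intermediate goal is an alignment of clusters.

**Definition 1. Informative coarse alignment.** *Fix $K\ge2$, $\beta\in(0,1]$ and $\mathbf R\in[-1,1]^{K\times K}$, all independent of $n$. Two partitions $a,b:[n]\to[K]$ define the matrix $\mathbf S(u,v)=\mathbf R(a(u),b(v))$. They are informative if*

$$\sum_u\mathbf S(u,\pi(u))\ge\beta n,\qquad \|\mathbf S\|_F\le\frac{\rho\beta n}{C_0\log(K/(\rho\beta))}. \tag{2}$$

For example, take $\mathbf R=\mathbf I$. Suppose that all clusters have at most $2n/K$ nodes and that $a(u)=b(\pi(u))$ for at least $\beta n$ nodes. Then $\|\mathbf S\|_F\le n\sqrt{2/K}$. So Eq. (2) holds once $K$ exceeds a constant multiple of $(\rho\beta)^{-2}\log^2(2/(\rho\beta))$.

In the analysis we relabel $\mathcal G_2$ so that $\pi$ is the identity. The algorithm fills the diagonals of $\mathbf A$ and $\mathbf B$ with its own independent Bernoulli($q$) entries, so that every row has $n$ i.i.d. entries. The words "edge" and "neighbor" never refer to these entries.

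### 2.2 Preliminaries #1: Moments of a Bilinear Score

**Lemma 1. Moment bounds.** *Let $\mathbf F,\mathbf G$ be fixed $n\times r$ matrices with rows of norm at most $M$, and let $\mathbf S=\mathbf F\mathbf G^T$. Let $(\xi_w,\zeta_w)$, $w\in[n]$, be independent pairs of centered Bernoulli($q$) variables, with arbitrary dependence inside each pair. There is an absolute constant $C_1\ge1$ such that, for $2\le p\le\lambda$,*

$$\|\mathbf G^T\zeta\|_{L^p}\le C_1M\sqrt{p\lambda}, \tag{3}$$

$$\sqrt q\,\|\mathbf S\zeta\|_{L^p}\le C_1\bigl(\sqrt p\,q\|\mathbf S\|_F+pM^2\sqrt\lambda\bigr), \tag{4}$$

$$\|\xi^T\mathbf S\zeta-\mathbb E\,\xi^T\mathbf S\zeta\|_{L^p}\le C_1\bigl(pq\|\mathbf S\|_F+p^{3/2}M^2\sqrt\lambda\bigr). \tag{5}$$

*Proof.* See Appendix A. □

### 2.3 Preliminaries #2: Uniform Bounds

**Lemma 2. Few bad nodes in every configuration.** *Consider a nonrandom family of at most $e^{hn}$ configurations. For each configuration and each node $u$, let "$u$ is bad" be an event of probability at most $\eta$ that is determined by row $u$ of $\mathbf A$ and row $u$ of $\mathbf B$. With probability at least $1-e^{-n}$, every configuration has fewer than $\delta n$ bad nodes, where $\delta=2(h+2)/\log(1/\eta)$.*

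*Proof.* Finner's inequality [8] says that if each of a family of independent variables affects at most two of the events $E_u$, then $\Pr[\bigcap_uE_u]\le\prod_u\Pr[E_u]^{1/2}$. This applies because a node pair occurs in only two rows. A union bound over configurations and sets of bad nodes gives failure probability at most $e^{hn}2^n\eta^{\delta n/2}\le e^{-n}$. □

## 3 MULTILEVEL ALIGNMENT IN NEARLY LINEAR TIME

We first define a level and show how one level produces a better one. We then present the algorithm and its analysis.

### 3.1 Multilevel Formulation

**Definition 2. Level.** *A $(\gamma,D,H)$-level is a pair of $n\times r$ matrices $\mathbf F,\mathbf G$ with $r\le D$. Their rows belong to a nonrandom set of at most $e^H$ vectors of norm at most $D$. The similarity matrix $\mathbf S=\mathbf F\mathbf G^T$ satisfies*

$$\operatorname{Tr}(\mathbf S)\ge n/2,\qquad\|\mathbf S\|_F\le n/\gamma .$$

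Nodes with equal rows form a cluster. Thus $H$ is the description length of a cluster label, and $\gamma$ measures how well true pairs stand out. The matrices $\mathbf F,\mathbf G$ may depend on the networks in any way. The matrix $\mathbf S$ is never formed.

IsoRank [18] and FINAL [22] propagate similarities by multiplying on both sides by normalized adjacency matrices. We use the centered product $\bar{\mathbf A}\mathbf S\bar{\mathbf B}=(\bar{\mathbf A}\mathbf F)(\bar{\mathbf B}\mathbf G)^T$ and then raise its entries to an even power $k$. The power replaces every row of the two factors by its $k$-th tensor power. This increases $\gamma$ greatly, but *it creates no new clusters*. We can therefore keep $\gamma$ much larger than $H$, which pays for a union bound over all clusterings.

### 3.2 Self-Correcting Interpolation

For $\Lambda\le D$, define a rounding map $\mathrm{rd}$ on $\mathbb R^r$, $r\le D$. If $\|\mathbf x\|>D\Lambda$, then $\mathrm{rd}(\mathbf x)=\mathbf 0$. Otherwise every coordinate is rounded toward zero to a multiple of $D^{-5}$. For $D\ge100$ this map has two properties.

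- **(R1)** It takes at most $(2D^7+1)^D\le e^{D^2}$ values.
- **(R2)** If $\|\mathbf x\|,\|\mathbf y\|\le D\Lambda$, rounding changes $\langle\mathbf x,\mathbf y\rangle$ by at most $2D^{-5/2}$. Otherwise the rounded inner product is zero.

Let $C_2=1600C_1$. The procedure REFINE$(\mathbf F,\mathbf G,\Lambda)$ sets $p=\rho\Lambda/C_2$ and $c=2/\sqrt{\rho n\sigma^2}$. It treats $\mathcal G_1$ as follows.

1. Compute the rows $\mathbf x_u$ of $c\bar{\mathbf A}\mathbf F$. Let $\nu$ be the empirical distribution of the labels $\mathrm{rd}(\mathbf x_u)$.
2. Draw $n$ fresh vectors $\xi$ with i.i.d. centered Bernoulli($q$) entries. Let $\hat\mu$ be the empirical distribution of $\mathrm{rd}(c\mathbf F^T\xi)$.
3. Call a label $i$ *crowded* if $\nu(i)>e^p(\hat\mu(i)+n^{-1/3})$. Output $\hat{\mathbf x}_u=\mathbf 0$ if the label of $u$ is crowded, and $\hat{\mathbf x}_u=\mathrm{rd}(\mathbf x_u)$ otherwise.

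The same steps applied to $\mathbf B$ and $\mathbf G$ give $\mathbf y_v$ and $\hat{\mathbf y}_v$. Storing each Bernoulli vector by its support, the procedure takes $O(mD\log n)$ time w.h.p.

**Lemma 3. Self-correcting interpolation.** *Suppose that $H\ge1$, $p\ge30H$ and $\Lambda\le\gamma\le D\le(\log n)^{1/10}$. Except with probability $n^{-\omega(1)}$, if the input of REFINE is a $(\gamma,D,H)$-level, then*

*(a) $\langle\hat{\mathbf x}_u,\hat{\mathbf y}_u\rangle\ge1$ for at least $n/2$ nodes $u$, and*

*(b) $n^{-2}\sum_{u,v}|\langle\hat{\mathbf x}_u,\hat{\mathbf y}_v\rangle|^p\le(\Lambda/\gamma)^p$.*

*In that case, for every positive even $k\le p/2$, the rows $\hat{\mathbf x}_u^{\otimes k},\hat{\mathbf y}_v^{\otimes k}$ form a $\bigl((\gamma/\Lambda)^k,(D\Lambda)^k,D^2\bigr)$-level.*

*Proof.* Put $\theta=\Lambda/\gamma\in[1/D,1]$. The rounding error in (R2) is at most $\theta/100$.

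*A fixed level.* Let $\xi,\zeta$ be as in Lemma 1, and put $\mathbf x=c\mathbf F^T\xi$ and $\mathbf y=c\mathbf G^T\zeta$. We have $c^2\le8/(\rho\lambda)$ and $\gamma\sqrt pD^2\le D^{7/2}\le\sqrt\lambda$. Eq. (5) and Eq. (3) therefore give

$$\|\langle\mathbf x,\mathbf y\rangle-\mathbb E\langle\mathbf x,\mathbf y\rangle\|_{L^p}\le\frac{16C_1p}{\rho\gamma}=\frac{\theta}{100},\qquad \|\mathbf x\|_{L^p},\|\mathbf y\|_{L^p}\le\frac{D\Lambda}{e}. \tag{6}$$

Let $\mu$ and $\mu'$ be the laws of $\mathrm{rd}(\mathbf x)$ and $\mathrm{rd}(\mathbf y)$. Taking $\xi$ and $\zeta$ independent, Eq. (6) and (R2) yield

$$\sum_{i,j}\mu(i)\mu'(j)|\langle i,j\rangle|^p\le(\theta/50)^p. \tag{7}$$

For a true pair, $\mathbb E\langle\mathbf x_u,\mathbf y_u\rangle=\frac4n(\operatorname{Tr}(\mathbf S)-\mathbf S(u,u))\ge2-o(1)$. By Eq. (6) and Markov's inequality, each of the events

$$\langle\mathbf x_u,\mathbf y_u\rangle<3/2,\qquad\|\mathbf x_u\|>D\Lambda,\qquad\|\mathbf y_u\|>D\Lambda \tag{8}$$

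has probability at most $e^{-p}$.

*All levels at once.* Let a configuration consist of a level and two sets of labels $\mathcal B,\mathcal B'$ with $\mu(\mathcal B),\mu'(\mathcal B')\le e^{-p}$. By (R1) there are $n^{o(1)}$ labels, so there are at most $e^{(2H+1)n}$ configurations. Call $u$ bad if an event in Eq. (8) occurs, or $\mathrm{rd}(\mathbf x_u)\in\mathcal B$, or $\mathrm{rd}(\mathbf y_u)\in\mathcal B'$. This has probability at most $5e^{-p}$. Since $2(2H+3)/(p-\log5)\le1/2$, Lemma 2 shows that every configuration has fewer than $n/2$ bad nodes.

*The actual input.* The samples in step 2 are independent of the input. By Hoeffding's inequality, except with probability $n^{-\omega(1)}$, we have $|\hat\mu(i)-\mu(i)|\le n^{-1/3}$ for all $i$, and likewise for $\mu'$.

A crowded label then has $\mu(i)\le e^{-p}\nu(i)$. Hence the two sets of crowded labels are valid choices of $\mathcal B,\mathcal B'$. Every node that is not bad for this configuration satisfies (a).

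A label that is not crowded has $\nu(i)\le e^p(\mu(i)+2n^{-1/3})$. By Eq. (7), the left side of (b) is at most

$$e^{2p}\Bigl[(\theta/50)^p+8n^{-1/3}e^{2D^2}D^{4p}\Bigr]\le\tfrac12\theta^p+n^{-1/3+o(1)}.$$

This is at most $\theta^p$, because $\theta^p\ge D^{-D}=n^{-o(1)}$.

Finally, the new similarity matrix has entries $\langle\hat{\mathbf x}_u,\hat{\mathbf y}_v\rangle^k\ge0$. Its trace is at least $n/2$ by (a). Its Frobenius norm is at most $n\theta^k$ by (b), since $2k\le p$. The bounds on dimension, norm and number of labels are immediate. □

*Remarks.* A node discarded at one level receives a new label from its neighbors at the next. This is why the losses do not accumulate.

### 3.3 Multilevel Alignment Algorithm

The algorithm has four phases. Phase A is skipped if a coarse alignment is supplied.

**A - Network coarsening.** Let $\mathcal T$ be the set of unlabeled rooted trees with $t$ edges whose root has degree one, and let $N=|\mathcal T|$. For $T\in\mathcal T$ define

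$$X_T(u)=\frac1{\sqrt{\mathrm{aut}(T)(n\sigma^2)^t}}\sum_\phi\prod_{ij\in E(T)}\bar{\mathbf A}(\phi(i),\phi(j)).$$

Here $\mathrm{aut}(T)$ counts rooted automorphisms, and $\phi$ ranges over injections $V(T)\to[n]$ that send the root to $u$.

We estimate $X_T$ by color coding [1]. Give every node an independent uniform color from $V(T)$. Keep only the maps $\phi$ for which each $\phi(i)$ has color $i$, and multiply the sum by $(t+1)^{t+1}$. Such maps are automatically injective. So the sums for all $u$ are computed from the leaves upward by $t$ products of $\bar{\mathbf A}$ with a vector. Let $\tilde X_T(u)$ be the average of $\lceil\log n\rceil$ independent trials. Define $Y_T$ and $\tilde Y_T$ from $\mathbf B$ in the same way.

Put $s=\sqrt{2/(N\rho^t)}$ and use $\mathrm{rd}$ with $D=\Lambda=N$. The coarse alignment is

$$a(u)=\mathrm{rd}(s\tilde X(u)),\quad b(v)=\mathrm{rd}(s\tilde Y(v)),\quad \mathbf R(i,j)=\bigl(\langle i,j\rangle/N^4\bigr)^{d},\quad\beta=\tfrac12N^{-4d}. \tag{9}$$

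Here $K$ is the number of values of $\mathrm{rd}$. The constants $t$ and $d$ are chosen in Appendix B.

**B - Interpolation between cluster levels.** Start with the rows $\mathbf e_{a(u)}/(2\beta)$ for $\mathbf F$ and $\mathbf R\mathbf e_{b(v)}$ for $\mathbf G$, where $\mathbf e_i$ is a standard basis vector. Set

$$D_0=\Bigl(\frac{120C_2K}{\rho\beta}\Bigr)^2,\quad H_0=\log D_0,\quad\Lambda_0=\frac{30C_2H_0}{\rho},\quad\gamma_0=2\Lambda_0 .$$

Let $k_l$ be the least even integer with $(\gamma_l/\Lambda_l)^{k_l}\ge D_l^{6\cdot2^l}$, and define

$$\gamma_{l+1}=(\gamma_l/\Lambda_l)^{k_l},\quad D_{l+1}=(D_l\Lambda_l)^{k_l},\quad H_{l+1}=D_l^2,\quad\Lambda_{l+1}=D_l^3. \tag{10}$$

Let $L$ be the first index with $\gamma_L\ge(\log\log n)^4$. At each level $l<L$, call REFINE with $\Lambda_l$ and take $k_l$-th tensor powers. At level $L$, call REFINE with $\Lambda=\sqrt{\gamma_L}$ and keep its output $\hat{\mathbf x},\hat{\mathbf y}$.

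**C - A test for node pairs.** Put $\kappa=27\log D_0$, $M=(\log n)^{16\kappa}$ and $\tau=\rho\lambda/10$. Each node $v$ of $\mathcal G_2$ gets an implicit weight vector $\mathbf z_v\in\mathbb R^n$. The pair $(u,v)$ *passes* if

$$\sum_w(\mathbf A(u,w)-q_0)\,\mathbf z_v(w)\ge\tau. \tag{11}$$

*Dense case: $\lambda\ge M^4\log^6n$.* Take $q_0=q$. Let $k$ be the least even integer with $\gamma_L^{k/2}\ge\log^3n$. Let $\mathbf F,\mathbf G$ have rows $\hat{\mathbf x}_w^{\otimes k},\hat{\mathbf y}_w^{\otimes k}$, and let $\mathbf g_v$ be row $v$ of $\bar{\mathbf B}\mathbf G$. Set $\mathbf z_v=\mathbf F\mathbf g_v$ if

$$M\|\mathbf g_v\|\le\lambda/\log^2n\quad\text{and}\quad\sqrt q\,\|\mathbf F\mathbf g_v\|\le\lambda/\log n. \tag{12}$$

Otherwise set $\mathbf z_v=\mathbf 0$.

*Sparse case: $\lambda<M^4\log^6n$.* Take $q_0=0$. Write $w\sim w'$ if $\langle\hat{\mathbf x}_w,\hat{\mathbf y}_{w'}\rangle\ge1$. For each $w'$, sample $\lceil\lambda^5\rceil$ uniform nodes $w$, and reset $\hat{\mathbf y}_{w'}$ to $\mathbf 0$ if any of them has $w\sim w'$. Then let $\mathbf z_v(w)=1$ if $w\sim w'$ for some $w'$ with $\mathbf B(v,w')=1$, and let $\mathbf z_v(w)=0$ otherwise. If row $v$ of $\mathbf B$ has more than $\lambda^2$ ones, set $\mathbf z_v=\mathbf 0$ instead.

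**D - Node-level alignment.** We find the partner of one node by exhaustive search, spread the alignment along edges, and remove the remaining errors by voting. Lines 3–7 of Algorithm 1 give the details. The intermediate map $\hat\pi$ may be partial and need not be injective.

**Algorithm 1** Multilevel alignment of correlated networks.

**Input:** $\mathcal G_1,\mathcal G_2,q,\rho$, and optionally a coarse alignment $(a,b,\mathbf R,\beta)$.
**Output:** a map $\hat\pi$.

1. If no coarse alignment is given, compute one by Eq. (9).
2. Run phase B and prepare the test in Eq. (11).
3. Mark each edge of $\mathcal G_1$ independently with probability $(\log n)/\lambda$.
4. Choose a uniform node $u_0$ and test it against every $v$. If some $v$ passes, set $\hat\pi(u_0)=v$.
5. Process each assigned node $u$ once. For each marked edge $uu'$ with $u'$ unassigned, test $u'$ against the neighbors of $\hat\pi(u)$. If some $v'$ passes, set $\hat\pi(u')=v'$.
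6. Repeat line 7 for $\lceil\log_2n\rceil$ rounds.
7. For all $u$ simultaneously, sample $\lceil\log^2n\rceil$ uniform neighbors $w$ of $u$, with replacement. Each sampled $w$ that is assigned votes for every neighbor of $\hat\pi(w)$. Set $\hat\pi(u)$ to a node with the most votes.

### 3.4 Algorithm Analysis

**Theorem 1. From clusters to nodes.** *There is an absolute constant $C_0$ for which the following holds. Fix $\rho\in(0,1]$, $\varepsilon>0$, and $K,\beta,\mathbf R$ as in Definition 1, and assume Eq. (1). Let the partitions $a,b$ be supplied by any procedure, which may see $\mathcal G_1$, $\mathcal G_2$ and $\pi$. Except with probability $o(1)$, if $a,b$ are informative, then Algorithm 1 outputs $\pi$ in $O(m\log^{C}n)$ time. The exponent $C$ depends only on $\rho,K,\beta$.*

**Theorem 2. Seedless alignment.** *Fix $\rho\in(\sqrt\alpha,1]$ and $\varepsilon>0$, and assume Eq. (1). Without side information, Algorithm 1 outputs $\pi$ w.h.p. in $O(m\log^{C}n)$ time. The exponent $C$ depends only on $\rho$.*

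We prove Theorem 1 through three lemmas, one for each of phases B, C and D.

**Lemma 4. Growth of the levels.** *Let $a,b$ be informative, with $C_0$ large enough. W.h.p. every call in phase B satisfies the hypotheses and conclusions of Lemma 3. Moreover, $D_L\le\gamma_L^\kappa=(\log n)^{o(1)}$.*

*Proof.* Since $K/(\rho\beta)\ge2$, we have $\gamma_0\le2C_0\rho^{-1}\log(K/(\rho\beta))$ for a suitable absolute $C_0$. By Eq. (2), the initial matrices form a $(\gamma_0,D_0,H_0)$-level.

Write $p_l=\rho\Lambda_l/C_2$. Then $p_0=30H_0$ and $k_0\le6\log_2D_0+2\le p_0/2$. Also $\gamma_0\le D_0$, because $\log D_0\le2\sqrt{D_0}$.

For $l\ge1$, Eq. (10) gives

$$\gamma_l\le D_l,\qquad \Lambda_l\le\gamma_l^{2^{-l}},\qquad p_l\ge30D_{l-1}^2=30H_l .$$

Let $\kappa_l=\log D_l/\log\gamma_l$. Then $\kappa_1=\log_2(D_0\Lambda_0)\le3\log D_0$, and

$$\kappa_{l+1}=\frac{\log D_l+\log\Lambda_l}{\log\gamma_l-\log\Lambda_l}\le\kappa_l\,\frac{1+2^{-l}}{1-2^{-l}} .$$

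The product of these factors over $l\ge1$ is less than $9$, so $\kappa_l\le\kappa$. It follows that $k_l\le13\cdot2^l\kappa$. This is at most $p_l/2$, since $D_{l-1}\ge2^{l-1}D_0$. The last call uses $\Lambda=\sqrt{\gamma_L}\ge\Lambda_L$, so it also has $p\ge30H_L$.

Finally, $2^l\le\log\gamma_l$ implies $\log\gamma_{l+1}\le k_l\log\gamma_l=O(\log^2\gamma_l)$. Hence $\log\gamma_L=O((\log\log\log n)^2)$, and every $D_l$ with $l\le L$ is $(\log n)^{o(1)}$. Lemma 3 now applies by induction to the fewer than $\log n$ calls. □

Call a node $u$ *reliable* if $(u,u)$ passes and no $(u,v)$ with $v\ne u$ passes.

**Lemma 5. Reliability of the test.** *W.h.p. all but $o(n)$ nodes are reliable.*

*Proof.* The last call of REFINE has $\Lambda/\gamma_L=\gamma_L^{-1/2}$ and exponent $p_*=\Omega((\log\log n)^2)$. We first record what this gives in each case.

In the dense case, $k=O(\log\log n)\le p_*/2$ and $\gamma_L^{k/2}\le\gamma_L\log^3n\le\log^4n$. The rows of $\mathbf F,\mathbf G$ therefore have dimension and norm at most $D_L^{2k}\le\gamma_L^{2\kappa k}\le M$. By Lemma 3, the matrix $\mathbf S=\mathbf F\mathbf G^T$ satisfies

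$$\operatorname{Tr}(\mathbf S)\ge n/2,\qquad\|\mathbf S\|_F\le n/\log^3n. \tag{13}$$

In the sparse case, Lemma 3(b) shows that the relation $\sim$ has density at most $e^{-p_*}=\lambda^{-\omega(1)}$. So the sampling resets $o(n)$ nodes w.h.p. A node with more than $n/\lambda^3$ partners escapes the reset with probability at most $e^{-\lambda^2}$. Thus, w.h.p.,

$$|\{w:w\sim w\}|\ge n/3,\qquad|\{w:w\sim w'\}|\le n/\lambda^3\ \text{ for all }w'. \tag{14}$$

Let a configuration be a possible value of $(\hat{\mathbf x},\hat{\mathbf y})$ that satisfies Eq. (13) or Eq. (14), according to the case. There are at most $e^{hn}$ configurations, with $h=2D_L^2=(\log n)^{o(1)}$. For a fixed configuration, $\mathbf z_v$ depends only on row $v$ of $\mathbf B$. We claim two properties.

- **(P1)** A true pair fails the test with probability $n^{-\Omega(1)}$.
- **(P2)** Every possible value $\mathbf z$ of $\mathbf z_v$ has $\|\mathbf z\|_\infty\le\tau/6$. For every $W\subseteq[n]$ and i.i.d. Bernoulli($q$) variables $\chi_w$, we have $\Pr[\sum_{w\in W}(\chi_w-q_0)\mathbf z(w)\ge\tau/3]\le n^{-3}$.

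In the dense case, apply Lemma 1 with $p=\log n$, using Eq. (13) and $M^2\le\sqrt\lambda/\log^3n$. The two quantities in Eq. (12) have $L^p$ norms $O(\lambda\log^{-5/2}n)$ and $O(\lambda\log^{-2}n)$. The score $(\bar{\mathbf A}\mathbf S\bar{\mathbf B})(u,u)$ has mean at least $(1-o(1))\rho\lambda/4$, and its deviation has $L^p$ norm $o(\lambda)$. Markov's inequality gives (P1). For (P2), Eq. (12) bounds each summand by $\lambda/\log^2n$ and the variance by $\lambda^2/\log^2n$. Bernstein's inequality gives probability $e^{-\Omega(\log^2n)}$.

In the sparse case, a row of $\mathbf B$ has more than $\lambda^2$ ones with probability $n^{-\omega(1)}$. Otherwise the score of $(u,u)$ is at least the number of nodes $w\sim w$ adjacent to $u$ in both networks. This number is binomial with mean at least $(1-o(1))\rho\lambda/3$, so Chernoff's bound gives (P1). For (P2), $\mathbf z$ is a 0/1 vector with $q\|\mathbf z\|_1\le q\lambda^2n/\lambda^3=1$. The probability in question is at most $1/\lceil\tau/3\rceil!=n^{-\omega(1)}$.

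By (P1) and Lemma 2, in every configuration only $o(n)$ true pairs fail.

It remains to exclude false partners. Let $\delta=(\log n)^{-1/2}$. Suppose that in some configuration at least $\delta n$ nodes $u$ pass with a node $v(u)\ne u$. Put the nodes independently into sets $U,V,W$ with probabilities $\frac14,\frac14,\frac12$. With probability $1/16$ we have $u\in U$ and $v(u)\in V$. The terms of Eq. (11) with $w\notin\{u,v(u)\}$ sum to at least $2\tau/3$. By symmetry, those with $w\in W$ sum to at least $\tau/3$ with conditional probability at least $1/2$. So for some partition, at least $\delta n/32$ nodes $u\in U$ satisfy

$$\max_{v\in V}\sum_{w\in W}(\mathbf A(u,w)-q_0)\mathbf z_v(w)\ge\tau/3. \tag{15}$$

Now fix a configuration and a partition. Condition on all entries of $\mathbf A,\mathbf B$ except those between $U$ and $W$. This determines $\mathbf z_v$ for every $v\in V$. The events in Eq. (15) become independent over $u\in U$, and each has probability at most $n^{-2}$ by (P2). A union bound over configurations, partitions and sets of nodes gives total probability at most

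$$e^{hn}\,3^n\,2^n\,n^{-\delta n/16}=o(1).\qquad\square$$

**Lemma 6. Spreading and voting.** *If all but $o(n)$ nodes are reliable, then w.h.p. lines 3–7 output $\pi$. They use $O(m\log n)$ tests and $O(m\log^3n)$ further time.*

*Proof.* W.h.p. all degrees are at most $6\lambda$, and $O(n\log n)$ edges are marked. This gives both cost bounds.

*Spreading.* The marked edges that also belong to $\mathcal G_2$ form an Erdős–Rényi graph $\mathcal J$ with edge probability at least $\rho(\log n)/n$. Let $\delta=(\log n)^{-1/4}$. Except with probability $4^n\exp(-\rho\delta^2n\log n)=o(1)$, every two disjoint sets of at least $\delta n$ nodes are joined by an edge of $\mathcal J$.

Consider the subgraph of $\mathcal J$ induced on the reliable nodes. It has a component with at least $\delta n$ nodes, since otherwise its components could be grouped into two such sets. Fewer than $\delta n$ reliable nodes lie outside this component. Hence $u_0$ lies in it w.h.p. A reliable node is never assigned incorrectly, so line 5 assigns the whole component correctly. The set $E$ of wrong or unassigned nodes thus has size $o(n)$.

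*Voting.* Let $Q(u,v)$ count the nodes adjacent to $u$ in $\mathcal G_1$ and to $v$ in $\mathcal G_2$. There is a constant $c_*>0$ such that, w.h.p., for all $u\ne v$,

$$Q(u,u)\ge nq^2+4c_*\lambda,\qquad Q(u,v)\le nq^2+c_*\lambda. \tag{16}$$

Indeed, $Q(u,u)$ is $\mathrm{Bin}(n-1,q^2+\rho\sigma^2)$, and $Q(u,v)$ is $\mathrm{Bin}(n-2,q^2)$. If $\lambda\ge\log^2n$, all these counts are within $o(\lambda)$ of their means by Bernstein's inequality. If $\lambda<\log^2n$, then $\Pr[Q(u,v)\ge3]\le(nq^2)^3=o(n^{-2})$. In that case let $\bar Q=\mathbb E\,Q(u,u)\ge\rho\lambda/2$. For a small constant $\eta$, Eq. (1) and Chernoff's bound give

$$\Pr[Q(u,u)\le\eta\bar Q]\le\exp\bigl(-\bar Q(1-\eta\log(e/\eta))\bigr)=o(1/n).$$

This proves Eq. (16).

Suppose that $u$ has at most $c_*\lambda$ neighbors in $E$. For each $v$, the number of neighbors of $u$ that would vote for $v$ differs from $Q(u,v)$ by at most $c_*\lambda$. The true partner therefore leads every other node by at least $c_*/6$ in expected vote share. By Hoeffding's inequality it wins, except with probability $n^{-\omega(1)}$.

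For $\lambda\ge\log n$, the adjacency matrix satisfies $\|\mathbf A-\mathbb E\mathbf A\|=O(\sqrt\lambda)$ w.h.p. [10, Theorem 5.2]. A node with more than $c_*\lambda$ neighbors in $E$ contributes an entry of at least $c_*\lambda/2$ to $(\mathbf A-\mathbb E\mathbf A)\mathbf 1_E$, because $q|E|=o(\lambda)$. So there are only $O(|E|/\lambda)\le|E|/2$ such nodes, whatever the set $E$ is. Each round thus halves $|E|$, and $E$ is empty at the end. □

*Proof of Theorem 1.* Correctness follows from Lemmas 4–6. Phase B takes $m\cdot\mathrm{polylog}(n)$ time, since all its dimensions are $(\log n)^{o(1)}$.

In the dense case we compute $\bar{\mathbf A}\mathbf F$, $\bar{\mathbf B}\mathbf G$ and $\mathbf F^T\mathbf F$, and check Eq. (12) for all $v$, in $O(mM^2)$ time. Each test is then one inner product of dimension at most $M$.

In the sparse case $\lambda$ is polylogarithmic. The resets take $O(n\lambda^5D_L)$ time, and each test takes $O(\lambda^2D_L)$ time. Lemma 6 bounds the number of tests and the remaining work. □

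*Proof of Theorem 2.* See Appendix B. □

## 4 RELATED WORK

**Random Graph Matching.** The closest result is that of Mao, Wu, Xu and Yu [12]. They reach Otter's threshold by counting special trees of logarithmic size and scoring all node pairs. Signed tree counts, their color-coding estimates and the role of Otter's constant come from their work [12, 13]. Ganassali, Massoulié and Semerjian [9] found the same threshold for testing correlation between trees, using a Gaussian limit related to the one in Appendix B. We need trees of constant size only.

Cheng, Wang and Ying [2, 3] obtain $n^{2+o(1)}$ time with local tree tests. Their results include average degrees below $\log n$, which we do not treat. Our phase D adapts percolation matching [21] and the iterative correction of an almost exact matching in [11].

**Multilevel and Iterative Approaches.** The coarsen–align–interpolate plan and the question of error propagation between levels are taken from [23]. Ding and Li [6] amplify a constant number of guessed seeds by repeatedly constructing more and more weakly correlated features. They obtain polynomial time for every constant correlation when the average degree is polynomial in $n$. Phase B shares their idea of amplification. Their analysis tracks the dependence between rounds, whereas ours uses a union bound over short cluster labels. Controlling adaptivity by description length is a standard principle of adaptive data analysis [7].

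Other work on side information assumes correctly matched seed nodes [14] or community labels in a block model [20]. Theorem 1 assumes only a constant number of partly correct clusters, which may depend on the edges.

## 5 CONCLUSION

For correlated Erdős–Rényi networks with constant correlation that satisfy Eq. (1), exact alignment reduces in nearly linear time to an informative alignment of constantly many clusters. Above Otter's threshold these clusters can be found from each network separately, so the whole problem takes nearly linear time. It remains open here whether the same running time is possible for partial recovery at smaller degrees, and whether the logarithmic factors can be reduced to a practical size.

## A PROOF OF LEMMA 1

We use the following inequality of Pinelis [17, Theorem 4.1]. For independent centered vectors $Z_w$ in a Hilbert space with $\|Z_w\|\le b$, and for $p\ge2$,

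$$\Bigl\|\sum_wZ_w\Bigr\|_{L^p}\lesssim\sqrt{p\textstyle\sum_w\mathbb E\|Z_w\|^2}+pb, \tag{17}$$

where $\lesssim$ hides an absolute constant.

Applying Eq. (17) to $\zeta_w$ times row $w$ of $\mathbf G$ gives Eq. (3), since $p\le\lambda$. Applying it to $\zeta_w$ times column $w$ of $\mathbf S$ gives Eq. (4), since the columns have norm at most $M^2\sqrt n$. Both bounds remain valid if $\zeta$ is restricted to a subset of its coordinates.

For Eq. (5), consider first the diagonal terms $\mathbf S(w,w)\xi_w\zeta_w$. Each is bounded by $M^2$ and has variance at most $qM^4$. Their centered sum has $L^p$ norm $\lesssim M^2\sqrt{p\lambda}$.

The off-diagonal part is four times the average of $\xi_W^T\mathbf S\zeta_{W^c}$ over all $W\subseteq[n]$, where a subscript sets the other coordinates to zero. For a fixed $W$, the vectors $\xi_W$ and $\zeta_{W^c}$ are independent. Applying Eq. (17) conditionally on $\zeta_{W^c}$ gives

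$$\|\xi_W^T\mathbf S\zeta_{W^c}\|_{L^p}\lesssim\sqrt{pq}\,\|\mathbf S\zeta_{W^c}\|_{L^p}+pM\|\mathbf G^T\zeta_{W^c}\|_{L^p}.$$

Substituting Eq. (3) and Eq. (4) proves Eq. (5). □

## B PROOF OF THEOREM 2

Phase A takes $O(m\log n)$ time for fixed $t$. By Theorem 1, it suffices to choose $t$ and $d$ so that Eq. (9) is informative w.h.p.

**The Gaussian limit.** Fix $t$. Let $(X,Y)$ be jointly Gaussian vectors in $\mathbb R^N$ whose coordinate pairs are independent, standard, and of correlation $\rho^t$. We claim that $(X(1),Y(1))$ and $(X(2),Y(2))$ converge jointly in law to two independent copies of $(X,Y)$.

Expand the expectation of a product of $j$ tree counts rooted at nodes 1 and 2. Group the tuples of embeddings by their overlap pattern. There are finitely many patterns. Suppose that the union of the embedded trees has $e$ edges and $v$ nodes other than 1 and 2.

The expectation vanishes unless every edge is covered at least twice, so $e\le jt/2$. Each edge contributes a factor of absolute value at most $\sigma^2$. Every component contains node 1 or node 2, so $v\le e$. The pattern contributes

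$$O\bigl(n^v\sigma^{2e}(n\sigma^2)^{-jt/2}\bigr)=O\bigl(n^{v-e}(n\sigma^2)^{e-jt/2}\bigr).$$

Since $n\sigma^2\to\infty$, only patterns with $v=e=jt/2$ survive. Their union is a forest with exactly one of the nodes 1, 2 in each component, and every edge is covered exactly twice.

Each tree has a root of degree one, so it lies in the branch of this forest that begins with its root edge. Exactly two trees use that edge. Both are embedded injectively and every edge of the branch is covered twice, so their images coincide.

The surviving patterns are therefore pairings of isomorphic trees with the same root. Each pair can be identified in $\mathrm{aut}(T)$ ways. After normalization it contributes $1$ if both trees come from the same network, and $\rho^t$ otherwise. This is Wick's formula, and the claim follows by the method of moments.

**The estimates.** Group the terms of $\tilde X_T(u)-X_T(u)$ by the edge set of the image. Before normalization, each group has a centered coefficient of variance $O(1/\log n)$ that is independent of $\mathbf A$. Products over distinct edge sets are orthogonal. Hence $\mathbb E(\tilde X_T(u)-X_T(u))^2=O(1/\log n)$, and the claim also holds for $\tilde X,\tilde Y$.

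The discontinuities of $\mathrm{rd}$ form a null set, and the nodes are exchangeable. By Chebyshev's inequality, the empirical distribution of $(a(u),b(u))$ converges in probability to the law of $(\mathrm{rd}(sX),\mathrm{rd}(sY))$. It is therefore enough to verify Eq. (2), with slack, for this law.

**The choice of constants.** Deleting the root identifies $\mathcal T$ with the rooted trees on $t$ nodes. Otter's theorem [15] gives $N=\alpha^{-t+o(t)}$. Put $I=N\rho^{2t}=(\rho^2/\alpha)^{t+o(t)}$. Since $\rho^2>\alpha$, we can fix an even $d$ such that $I^{d/2}\ge N^3$ for all large $t$.

For a true pair, $\langle sX,sY\rangle$ has mean $2$ and variance at most $8/I$. Also $\mathbb E\|sX\|^2=2\rho^{-t}\le2\sqrt N$. By (R2), for large $t$ the rounded inner product is at least $1$ with probability at least $2/3$. As $\mathbf R$ is nonnegative, w.h.p. $\operatorname{Tr}(\mathbf S)\ge\frac12N^{-4d}n=\beta n$.

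Let $Y'$ be a copy of $Y$ that is independent of $X$. Then $\|\langle sX,sY'\rangle\|_{L^{2d}}=O_d(s^2\sqrt N)=O_d(I^{-1/2})$. Rounding adds at most $2N^{-5/2}\le2I^{-1/2}$. The quantity $\|\mathbf S\|_F^2/n^2$ is the mean of $\mathbf R(i,j)^2$ under the product of the two empirical label distributions. So w.h.p.

$$\|\mathbf S\|_F/n=O_d\bigl(N^{-4d}I^{-d/2}\bigr)=O_d(\beta N^{-3}).$$

Finally, (R1) gives $K\le e^{N^2}$, so $\log(K/(\rho\beta))\le2N^2$ for large $t$. Eq. (2) therefore holds for a sufficiently large constant $t$ that depends only on $\rho$. □
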